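# Why Good-Turing Is Good: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Orlitsky and Suresh showed that a simple combination of the Good-Turing and empirical estimators, given $n$ samples over any finite alphabet, has expected KL loss within $(3+o(1))/n^{1/3}$ of two oracles. One oracle knows the distribution up to a permutation. The other knows it exactly, but must treat equally frequent symbols alike.

We give a short, self-contained proof for the same estimator. It adds one sample and uses the variance of the empirical distribution. It needs no Poissonization, and applies to both fixed and Poisson sample sizes. A small refinement lowers the constant from $3$ to $2.14$.

Separately, we give a short proof of their lower bound for the permutation oracle. For $k\ge2$ symbols and a fixed, sufficiently large sample size $n$, it yields $\Omega(\min(k/n,n^{-2/3}))$ with no logarithmic loss.

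## 1 Introduction

### 1.1 Background

The Good-Turing estimator [1] estimates the total probability of the symbols seen $t$ times from the number of symbols seen $t+1$ times. Worst-case loss cannot explain its success, since over a large enough alphabet every estimator has a large worst-case loss. Orlitsky and Suresh [2] compared it instead with oracles that know much about the distribution. Their main theorem bounds its excess loss by $(3+o(1))/n^{1/3}$, whatever the alphabet size. The purpose of this note is to simplify the proof.

### 1.2 Previous work

The proof in [2, Appendix C] is the closest to ours, and the only earlier proof of this theorem that we know. It assumes a Poisson number of samples, and states the fixed-size analogue without proof. It bounds the regret by a chi-squared expression, and treats the frequent symbols with a variance calculation. We keep those two steps.

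The difficulty lies in the rare symbols. For these, [2] uses three imported moment relations, a comparison of consecutive expected prevalences, an extremal inequality for inverse moments of Bernoulli sums, a decoupling argument, and a case analysis (Lemmas 14–19 there). We replace all of these by one identity, Lemma 6 below. Its error term is controlled by the variance calculation already needed for the frequent symbols.

The tool behind the identity is classical size-biasing. It underlies Good's formula [1] and the Chen–Stein method [3]. Adding or removing a sample is also a familiar way to study Good-Turing estimates [4, 5] and the add-one estimator [6]. What we contribute is its application to the whole chi-squared term, including the random denominator.

Other estimators attain faster rates, through much longer analyses. An estimator of Acharya et al. [7] has regret $\tilde O(\min(k/n,n^{-1/2}))$ against both oracles [2, Theorem 2]. We do not reprove that result. Under Poisson sampling, Han et al. [8] attain $\min(k/n,n^{-2/3})$ against the permutation oracle, up to powers of $\log(nk)$.

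## 2 Competitive formulation

We use the definitions of [2]. Logarithms are natural, and $\Delta_k$ is the set of distributions over $\{1,\dots,k\}$. An estimator $q$ maps an i.i.d. sample $X^n$ from $p\in\Delta_k$ to a distribution. Its loss is
$$r_n(q,p)=\mathbb E\,D(p\|q(X^n)),\qquad D(p\|q)=\sum_xp_x\log\frac{p_x}{q_x}.$$

### 2.1 Competing with partial information

Let $\mathbb P_\sigma$ partition $\Delta_k$ into classes of distributions that agree up to relabeling. For a class $P$, put $r_n(q,P)=\max_{p\in P}r_n(q,p)$ and $r_n(P)=\inf_q r_n(q,P)$. The regret against an oracle that knows the class is
$$r_n^{\mathbb P_\sigma}(q,\Delta_k)=\sup_{P\in\mathbb P_\sigma}\big(r_n(q,P)-r_n(P)\big).$$

### 2.2 Competing with natural estimators

An estimator is *natural* if symbols with equal counts always receive equal probabilities. Let $r_n^{\rm nat}(p)$ be the infimum of $r_n(g,p)$ over natural estimators $g$. The regret against a natural oracle that knows $p$ is
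$$r_n^{\rm nat}(q,\Delta_k)=\sup_{p\in\Delta_k}\big(r_n(q,p)-r_n^{\rm nat}(p)\big).$$

## 3 Results

Let $N_x$ be the number of times symbol $x$ appears. The number, total probability, and average probability of the symbols appearing $t$ times are
$$\Phi_t=\sum_x1_{N_x=t},\qquad S_t=\sum_xp_x1_{N_x=t},\qquad A_t=\frac{S_t}{\Phi_t},$$
with $A_t=0$ if $\Phi_t=0$. For an integer threshold $t_0\ge1$, the estimator of [2] is
$$q'_x=\frac{C_{N_x}}{Z\,\Phi_{N_x}},\qquad
C_t=\begin{cases}(t+1)(\Phi_{t+1}+1)/n&\text{if }t<t_0,\\[2pt] t\,\Phi_t/n&\text{if }t\ge t_0,\end{cases}$$
where $Z=\sum_{t:\Phi_t>0}C_t$. We use only that $Z\le\sum_tC_t$, so the proof also covers division by $\sum_tC_t$, as written in [2].

**Theorem 1.** *For all $k,n,t_0\ge1$,*
$$r_n^{\mathbb P_\sigma}(q',\Delta_k)\le r_n^{\rm nat}(q',\Delta_k)\le\frac1{t_0}+\sqrt{\frac{t_0}n}+\frac{t_0(t_0+2)}n .$$
*In particular, for the threshold $t_0=\lceil(n/5)^{1/3}\rceil$ of [2], both regrets are at most $(3+o_n(1))/n^{1/3}$, uniformly in $k$. The same bounds hold when the number of samples is Poisson with mean $n$.*

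At this threshold the displayed bound has leading constant $5^{1/3}+5^{-1/6}+5^{-2/3}<2.82$. Remark 7 lowers it to $2.14$, which is also below the constant $2.6$ reached inside the proof in [2].

The second result is the lower bound of [2, Theorem 3], with its logarithmic factors removed. It is not needed for Theorem 1.

**Theorem 2.** *For $k\ge2$, a fixed sample size $n\ge2^{27}$, and every estimator $q$,*
$$r_n^{\rm nat}(q,\Delta_k)\ge r_n^{\mathbb P_\sigma}(q,\Delta_k)\ge2^{-20}\min\Big(\frac kn,\frac1{n^{2/3}}\Big).$$

Section 4 compares the two regrets. Sections 5 and 6 prove the two theorems.

## 4 Relation between the two regrets

Call an estimator *symmetric* if it depends only on the counts and commutes with relabelings of the alphabet. Its loss is then constant on each class. It is also natural, because exchanging two symbols with equal counts leaves the counts unchanged. The next lemma is from [2], and we prove it by averaging.

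**Lemma 3.** *For every estimator $q$, some symmetric $\bar q$ satisfies $r_n(\bar q,P)\le r_n(q,P)$ for all $P\in\mathbb P_\sigma$. Consequently, $r_n^{\mathbb P_\sigma}(q,\Delta_k)\le r_n^{\rm nat}(q,\Delta_k)$.*

*Proof.* Let $\bar q_x(X^n)$ be the average of $q_{\sigma(x)}(\sigma(X_{\pi(1)}),\dots,\sigma(X_{\pi(n)}))$ over all relabelings $\sigma$ and reorderings $\pi$. Then $\bar q$ is symmetric. At $p\in P$, each estimator in the average has loss $r_n(q,p\circ\sigma^{-1})\le r_n(q,P)$. Convexity of KL divergence gives the first claim.

Since $\bar q$ is natural and $q$ was arbitrary, $r_n^{\rm nat}(p)\le r_n(P)$ for every $p\in P$. This gives the second claim. ∎

## 5 Regret bounds on the Good-Turing estimator

### 5.1 Preliminaries

Fix $p\in\Delta_k$, and write $\mathbb E_j$ for expectation when the counts come from $j$ samples. Terms of the form $0/0$ are omitted from sums. As in [2], we first pass to a chi-squared expression.

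**Lemma 4.** *Let $s$ be a distribution and let $c_i\ge0$, with $c_i>0$ whenever $s_i>0$. If $0<Z\le\sum_ic_i<\infty$, then*
$$\sum_is_i\log\frac{Zs_i}{c_i}\le\sum_i\frac{(s_i-c_i)^2}{c_i}.$$

*Proof.* Applying $\log y\le y-1$ to $s_i/c_i$ and to $Z$ bounds the left side by $\sum_is_i^2/c_i-2+\sum_ic_i$. This equals the right side. ∎

Let $g$ be any natural estimator, and let $G_t$ be the total probability it gives to the symbols appearing $t$ times. Then
$$D(p\|q')-D(p\|g)=\sum_tS_t\log\frac{ZG_t}{C_t}\overset{(a)}\le\sum_tS_t\log\frac{ZS_t}{C_t}\overset{(b)}\le\sum_t\frac{(S_t-C_t)^2}{C_t}.\tag{1}$$
Here $(a)$ is $D(S\|G)\ge0$, and $(b)$ is Lemma 4. It remains to bound the expectation of the last sum.

### 5.2 Empirical estimators

One variance calculation serves both ranges of $t$.

**Lemma 5.** *For all $n,t_0\ge1$,*
$$\mathbb E_n\sum_{t\ge t_0}\frac{(S_t-C_t)^2}{C_t}\le\frac1{t_0}
\qquad\text{and}\qquad
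\mathbb E_{n+1}\sum_{t=1}^{t_0}A_t\le\frac{t_0(t_0+1)}{2n}+\sqrt{\frac{t_0}n}.$$

*Proof.* For a sample of size $j$, let $W=\sum_t\Phi_t(A_t-t/j)^2$. By convexity of the square, $W\le\sum_x(p_x-N_x/j)^2$. Hence
$$\mathbb E_jW\le\sum_x\frac{p_x(1-p_x)}j\le\frac1j.$$
For the first bound take $j=n$. The $t$-th summand is $\frac nt\Phi_t(A_t-t/n)^2$, so the sum is at most $nW/t_0$.

For the second take $j=n+1$. Cauchy–Schwarz, over those $t\in\{1,\dots,t_0\}$ with $\Phi_t\ge1$, gives
$$\sum_{t=1}^{t_0}A_t\le\sum_{t=1}^{t_0}\frac tj+\sqrt{t_0W}.$$
Now use $\mathbb E_j\sqrt W\le1/\sqrt j$. ∎

### 5.3 Good-Turing estimators

Let $N$ be the vector of counts and $e_x$ the $x$-th unit vector. Every function $f\ge0$ satisfies
$$(j+1)\,p_x\,\mathbb E_j[f(N+e_x)]=\mathbb E_{j+1}[N_xf(N)].\tag{2}$$
To see this, write $N_x=\sum_{i=1}^{j+1}1_{X_i=x}$ on the right. Each term contributes $p_x\mathbb E_j[f(N+e_x)]$.

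Taking $f=1_{N_x=t+1}$ and summing over $x$ gives Good's formula,
$$\mathbb E_n\Big[\frac{(t+1)\Phi_{t+1}}n\Big]=\mathbb E_{n-1}[S_t].\tag{3}$$

The next lemma is the main step. One more occurrence of a symbol seen $t$ times increases $\Phi_{t+1}$ by one. The denominator $\Phi_{t+1}+1$ therefore becomes exactly the number of terms being summed, and cancels.

**Lemma 6.** *For $0\le t<t_0$,*
$$\mathbb E_n\Big[\frac{S_t^2}{C_t}\Big]=\frac n{n+1}\,\mathbb E_{n+1}\big[S_t1_{\Phi_{t+1}>0}+A_{t+1}\big].$$

*Proof.*
$$\begin{aligned}
\mathbb E_n\Big[\frac{S_t^2}{C_t}\Big]
&\overset{(a)}=\frac n{t+1}\sum_xp_x\,\mathbb E_n\Big[1_{N_x=t}\,\frac{S_t}{\Phi_{t+1}+1}\Big]\\
&\overset{(b)}=\frac n{n+1}\,\mathbb E_{n+1}\Big[\sum_{x:N_x=t+1}\frac{S_t+p_x}{\Phi_{t+1}}\Big]\\
&\overset{(c)}=\frac n{n+1}\,\mathbb E_{n+1}\big[S_t1_{\Phi_{t+1}>0}+A_{t+1}\big].
\end{aligned}$$
Step $(a)$ expands one factor $S_t$. Step $(b)$ is (2), with $f=(S_t+p_x)/\Phi_{t+1}$ when $N_x=t+1$ and $f=0$ otherwise. Indeed, raising $N_x$ from $t$ to $t+1$ lowers $S_t$ by $p_x$ and raises $\Phi_{t+1}$ by one, so $f(N+e_x)$ is the bracket in $(a)$. Step $(c)$ holds because the inner sum has $\Phi_{t+1}$ terms. ∎

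*Proof of Theorem 1.* Let $L_j=\mathbb E_j\sum_{t<t_0}S_t$. This is the probability that an independent draw $Y\sim p$ appears fewer than $t_0$ times in $X^j$, so $L_{n+1}\le L_n$. The difference $L_{n-1}-L_n$ is the probability that $Y$ appears exactly $t_0$ times in $X^n$ and $X_n=Y$. By symmetry among the $n$ positions, this is at most $t_0/n$. Therefore
$$\begin{aligned}
\mathbb E_n\sum_{t<t_0}\frac{(S_t-C_t)^2}{C_t}
&=\mathbb E_n\sum_{t<t_0}\Big(\frac{S_t^2}{C_t}-2S_t+C_t\Big)\\
&\overset{(a)}\le\mathbb E_{n+1}\sum_{t=1}^{t_0}A_t+L_{n+1}-2L_n+L_{n-1}+\frac{t_0(t_0+1)}{2n}\\
&\le\mathbb E_{n+1}\sum_{t=1}^{t_0}A_t+\frac{t_0(t_0+3)}{2n},
\end{aligned}\tag{4}$$
where $(a)$ uses Lemma 6 and (3). Substituting (4) and both bounds of Lemma 5 into (1) bounds $r_n^{\rm nat}(q',\Delta_k)$ as claimed. Lemma 3 gives the remaining inequality.

Under Poisson sampling the $N_x$ are independent Poisson variables with means $np_x$. Thus $\mathbb E\sum_x(p_x-N_x/n)^2=1/n$, and (2) becomes $np_x\mathbb E[f(N+e_x)]=\mathbb E[N_xf(N)]$. The same proof applies with every $\mathbb E_j$ replaced by $\mathbb E$, with $j=n$ throughout Lemma 5, and with $1$ in place of $n/(n+1)$ in Lemma 6. The three $L_j$ now coincide and cancel. ∎

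**Remark 7** (a smaller constant). The two uses of the variance involve nearly disjoint sets of symbols, so they can be combined. Let $d_x=|p_x-N_x/n|$ be computed from $X^n$, and $A_t$ from its extension $X^{n+1}$. Under Poisson sampling, use one sample for both.

A symbol counted in $A_t$ has $N_x\le t$, so $p_x\le t/n+d_x$. For $t<t_0$ use $d_x\le\frac{t_0}{4n}+\frac n{t_0}d_x^2$, and for $t=t_0$ use $d_x\le\|d\|_2$. This gives
$$\sum_{t=1}^{t_0}A_t\le\frac{t_0(t_0+1)}{2n}+\frac{t_0^2}{4n}+\frac n{t_0}\sum_{x:N_x<t_0}d_x^2+\|d\|_2.$$
As in Lemma 5, the terms $t\ge t_0$ of (1) total at most $\frac n{t_0}\sum_{x:N_x\ge t_0}d_x^2$. Since $\mathbb E\|d\|_2^2\le1/n$, (1) and (4) yield
$$r_n^{\rm nat}(q',\Delta_k)\le\frac1{t_0}+\frac{5t_0^2}{4n}+\frac{2t_0}n+\frac1{\sqrt n}.$$
At $t_0=\lceil(n/5)^{1/3}\rceil$ the leading constant is $\frac54\cdot5^{1/3}<2.14$.

## 6 Proof of Theorem 2

As in [2, Appendix D], we perturb well-separated probabilities. The oracle can match the probabilities to their symbols, while a data-driven estimator must learn the perturbations. We use Assouad's argument [9] in place of a code and Fano's inequality. A fourth moment bounds the oracle's loss, which avoids the logarithms.

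We need Pinsker's inequality [10]: $D(p\|q)\ge\frac12\|p-q\|_1^2$ for all distributions $p$ and $q$.

**Construction.** By Lemma 3, it suffices to bound $r_n^{\mathbb P_\sigma}(q,\Delta_k)$ for symmetric $q$. Let $m\ge2$ be the largest even integer at most $\min(k,n^{1/3}/256)$, and let $\epsilon=(32mn)^{-1/2}$. For $v\in\{-1,1\}^{m/2}$ define
$$p^v_x=\frac1m+\frac{2x-m-1}{4m^2}+(-1)^xv_{\lceil x/2\rceil}\,\epsilon\qquad(1\le x\le m),$$
and $p^v_x=0$ for $x>m$. These numbers sum to one. Since $\epsilon\le1/(8m^2)$, the first $m$ lie in $[1/(2m),2/m]$ and are at least $\delta=1/(4m^2)$ apart.

Let $B$ be the event that exactly $m$ distinct symbols appear. Under every $p^v$,
$$\Pr(B^c)\le me^{-n/(2m)}\le\frac{2m^2}n\le\frac14.$$

**The estimator's loss.** Suppose $v$ and $v'$ differ in one coordinate. Lemma 4 gives $D(p^v\|p^{v'})\le2(2\epsilon)^2\cdot2m=1/(2n)$. By Pinsker's inequality, the two laws of $X^n$ are within total variation distance $1/2$. Hence
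$$\sum_{x^n\in B}\min\big(p^v(x^n),p^{v'}(x^n)\big)\ge1-\tfrac12-\tfrac14=\tfrac14.$$
For either symbol $x$ at which the two distributions differ, the triangle inequality gives
$$\mathbb E_{p^v}\big[1_B|q_x-p^v_x|\big]+\mathbb E_{p^{v'}}\big[1_B|q_x-p^{v'}_x|\big]\ge\frac{2\epsilon}4.$$
Averaging over $v$ and summing over $x\le m$, we find some $p=p^v$ with $\mathbb E_p[1_B\|p-q\|_1]\ge m\epsilon/4$. For this $p$, Pinsker's and Jensen's inequalities give
$$\mathbb E_p[1_BD(p\|q)]\ge\frac12\Big(\frac{m\epsilon}4\Big)^2=\frac m{2^{10}n}.\tag{5}$$

**The oracle's loss.** Let $P$ be the class of $p$, and define an estimator $g$ as follows. Outside $B$, it equals $q$. On $B$, it gives unseen symbols probability zero. For each seen symbol $x$, it rounds $N_x/n$ to the nearest nonzero probability $c_x$ in the multiset of $p$, breaking ties downward, and then normalizes the $c_x$. This estimator is symmetric, so $r_n(P)\le r_n(g,p)$.

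On $B$, the error $|c_x-p_x|$ is at most $2|N_x/n-p_x|$, and it is either zero or at least $\delta$. Thus $(c_x-p_x)^2\le16(N_x/n-p_x)^4/\delta^2$. Since $np_x\ge1$ for $x\le m$, the binomial fourth central moment satisfies
$$\mathbb E_p\Big(\frac{N_x}n-p_x\Big)^4\le\frac{3(np_x)^2+np_x}{n^4}\le\frac{4p_x^2}{n^2}\le\frac{16}{m^2n^2}.$$
Lemma 4 and $c_x\ge1/(2m)$ now give
$$\mathbb E_p[1_BD(p\|g)]\le m\cdot2m\cdot\frac{16}{\delta^2}\cdot\frac{16}{m^2n^2}=\frac{2^{13}m^4}{n^2}\le\frac m{2^{11}n},\tag{6}$$
where the last step uses $m^3\le2^{-24}n$.

**Conclusion.** If $r_n(q,p)=\infty$, the regret is infinite, since $r_n(P)\le\log k$. Otherwise the losses of $q$ and $g$ outside $B$ cancel, and (5) and (6) give
$$r_n^{\mathbb P_\sigma}(q,\Delta_k)\ge r_n(q,p)-r_n(g,p)\ge\frac m{2^{11}n}.$$
The theorem follows from $m\ge\frac12\min(k,n^{1/3}/256)$. ∎
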